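\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\spn}{span}
\renewcommand{\vec}[1]{\bm{#1}}

\begin{document}

\begin{frontmatter}
\title{Tangential Directions and Short Recurrences for Orthogonal Vector-Valued Rational Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which tangential directions give short recurrences for orthonormal rational functions with $k$ components. The length of the recurrences is measured by the width of their $k$-Hessenberg pencil, i.e., its upper bandwidth up to a permutation of the columns. Consider infinite sequences of distinct nodes and distinct finite poles for which the inverse eigenvalue problem of Vermeiren (2026) is solvable for infinitely many sizes. After rational dependencies between the components are removed, the minimal width is bounded if and only if there is a rational matrix function $F$ such that, with finitely many exceptions, the weight at a node $z_i$ is a left eigenvector of $F(z_i)$ for the eigenvalue $\bar z_i$, and the direction at a pole $\zeta_l$ is a right eigenvector of $F(\zeta_l)$. If there are no dependencies and $F$ is finite at the nodes and poles, the minimal width eventually equals the McMillan degree of $F$ plus the number of exceptions. For a single solvable problem of width at most $p$, all but $\mathcal O(k^4p^2)$ nodes lie on a real algebraic curve of degree at most $k$ in each of $z$ and $\bar z$. Conversely, for random nodes on an irreducible curve of degree exactly $k$ in this sense, explicit directions and randomly scaled explicit weights almost surely give a $(2k+1)$-diagonal pencil. Finally, we apply the characterization to the directions of the lightning method and of the AAA algorithm.
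\end{abstract}
\end{frontmatter}

\section{Introduction}
The cost of computing and evaluating an orthonormal basis of functions is governed by the length of its recurrence relations. For a discrete inner product with nodes $z_1,\ldots,z_n$, the recurrence coefficients solve an inverse eigenvalue problem (IEP) for $Z=\operatorname{diag}(z_1,\ldots,z_n)$. In general there are about $n^2$ of them, but for special nodes $\mathcal O(n)$ suffice.

Polynomials are the classical example: their Hessenberg recurrence matrix is tridiagonal for real nodes~\cite{GraggHarrod}. For rational functions with prescribed poles, Van Buggenhout, Van Barel and Vandebril~\cite{VVV2022} write the IEP as
\begin{equation}\label{eq:IEP}
ZQK=QH,
\end{equation}
with a unitary matrix $Q$ and a Hessenberg pencil $(H,K)$. For nodes on a line or a circle, the pencil can be taken tridiagonal, barring breakdowns~\cite{DeckersBultheel,VVV2019}. These curves are special because $\bar z$ is a rational function of $z$ on them, and on no other curve~\cite{Davis}. The corresponding theory for Krylov methods was developed by Faber and Manteuffel~\cite{FaberManteuffel}, Barth and Manteuffel~\cite{BarthManteuffel} and Liesen~\cite{Liesen}.

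Van Barel and Bultheel~\cite{VanBarelBultheel} studied vector-valued polynomials, and Delvaux and Van Barel~\cite{DelvauxVanBarel} studied vector-valued rational functions in which each pole belongs to one component. Both obtain faster algorithms on the real line and the unit circle; see Rinelli and Vandebril~\cite{RinelliVandebril} for recent work on the unitary block case. Vermeiren~\cite{Vermeiren} attaches to every pole $\zeta_l$ an arbitrary tangential direction $\vec d_l\in\C^k$, as is done in the model reduction method of Druskin, Simoncini and Zaslavsky~\cite{DSZ}. He shows that \eqref{eq:IEP} then holds with a $k$-Hessenberg pencil, and gives two algorithms that compute it in $\mathcal O(n^3)$ operations.

Other curves are known to carry banded structure if the basis is adapted to the curve. Elsner and Ikramov~\cite{ElsnerIkramov} and Huhtanen~\cite{Huhtanen} orthogonalize polynomials in $z$ and $\bar z$, and Fasondini, Olver and Xu~\cite{FOX} construct bivariate orthogonal polynomials on algebraic curves. Charlier~\cite{Charlier} uses the eigenvectors of a rational matrix weight to pass from matrix orthogonality to scalar orthogonality on a Riemann surface. We also borrow the idea that two commuting operators with short recurrences satisfy a polynomial equation. It is due to Burchnall and Chaundy~\cite{BurchnallChaundy}; see~\cite{vanMoerbekeMumford} for difference operators. None of these works involves a free choice of direction at each pole.

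Here we ask how the directions affect the part of the pencil \emph{above} the diagonal. We have not found this question in the literature. Throughout, the nodes and poles are finite and pairwise distinct, the IEP is assumed to be solvable, and the arithmetic is exact. We call the upper bandwidth of a pencil, up to a column permutation, its \emph{width}. For infinite sequences of data, Theorem~\ref{thm:main} shows that the minimal width is bounded if and only if there is a rational matrix function $F$ with
\begin{equation}\label{eq:intro}
\vec w_i^HF(z_i)=\bar z_i\vec w_i^H,\qquad F(\zeta_l)\vec d_l=\eta_l\vec d_l
\end{equation}
for all but finitely many $i$ and $l$. Here the $\vec w_i$ are the weights and the $\eta_l$ are scalars. If the components of the weights or directions are rationally dependent, \eqref{eq:intro} refers to reduced data with fewer components; no genericity is assumed. If they are independent and $F$ is finite at the nodes and poles, Theorem~\ref{thm:width} gives the eventual width exactly: it is the McMillan degree of $F$, plus one for every violated equation in~\eqref{eq:intro}.

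On a line or a circle, $F$ can be taken scalar, and the condition on the directions is void. For $k\ge2$ there are other curves, and on those the directions are decisive. Theorem~\ref{thm:nodes} confines the nodes of a single problem of width at most $p$, apart from $\mathcal O(k^4p^2)$ exceptions, to a curve of degree at most $k$ in each of $z$ and $\bar z$. For $k=2$ these are the bicircular quartics and their degenerations. Theorem~\ref{thm:curves} shows that every infinite irreducible curve of degree exactly $k$ occurs. For random nodes on it, with suitable weights, one choice of directions gives $2k+1$ diagonals, while almost all choices force a width of about $n/2$.

As shown in~\cite{Vermeiren}, the lightning method~\cite{GopalTrefethen} and the AAA algorithm~\cite{AAA} correspond to two choices of directions for $k=2$. Our characterization separates them. Up to finitely many nodes, the lightning directions give bounded width only on a line or a circle. The AAA directions for $\sqrt z$ also do so on certain parabolas and lima\c{c}ons, and nowhere else.

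Section~\ref{sec:problem} defines the width and expresses it as a rank. Section~\ref{sec:nodes} locates the nodes, and Section~\ref{sec:directions} characterizes the weights and directions. Banded pencils and a Lanczos-type algorithm are constructed in Section~\ref{sec:banded}. Section~\ref{sec:approx} treats rational approximation, and Section~\ref{sec:conclusion} lists open questions.

\section{Problem formulation}\label{sec:problem}
We first recall the setting of~\cite{Vermeiren}, for an arbitrary number $k\geq1$ of components.

\begin{definition}
Let $\zeta_1,\zeta_2,\ldots\in\C$ be distinct poles with directions $\vec d_l\in\C^k\setminus\{\vec0\}$. Put
\[
\vec r_j=\vec e_j\quad(j\le k),\qquad \vec r_{k+l}(z)=\frac{\vec d_l}{z-\zeta_l},\qquad \cR_j=\spn\{\vec r_1,\ldots,\vec r_j\}.
\]
Let $z_1,\ldots,z_n$, $n\ge k$, be distinct nodes, none of them a pole, with weights $\vec w_i\in\C^k\setminus\{\vec0\}$. For $\vec\phi,\vec\psi\in\C(z)^k$ that are finite at the nodes, put
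\[
E_n\vec\phi=[\vec w_i^H\vec\phi(z_i)]_{i=1}^n,\qquad \langle\vec\phi,\vec\psi\rangle=(E_n\vec\psi)^HE_n\vec\phi .
\]
The IEP of size $n$ is \emph{solvable} if $E_n$ is injective on $\cR_n$.
\end{definition}

In the solvable case there are orthonormal functions $\vec\phi_j\in\cR_j$, $j\le n$, and the matrix $Q$ with columns $\vec q_j=E_n\vec\phi_j$ is unitary.

\begin{definition}
A \emph{recurrence pencil} is a pair $H,K\in\C^{n\times n}$ with $K$ nonsingular and $h_{il}=k_{il}=0$ for $i>l+k$, such that \eqref{eq:IEP} holds and
\begin{equation}\label{eq:rec}
\sum_{i=1}^{l+k}(zk_{il}-h_{il})\vec\phi_i(z)=\vec0,\qquad l=1,\ldots,n-k.
\end{equation}
Its \emph{width} is the least $p$ such that, for every $j$, at most $j+p$ columns of the pencil have a nonzero entry of $H$ or $K$ in the first $j$ rows. The least width of a recurrence pencil of size $n$ is denoted by $p_n$.
\end{definition}

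A pencil has width at most $p$ exactly when some permutation of its columns leaves at most $p$ nonzero superdiagonals. Columns $1,\ldots,j-k-1$ are nonzero and end above row $j$. Hence every row has at most $k+p+1$ nonzero positions, and \eqref{eq:rec} evaluates all $\vec\phi_j$ at a point in $\mathcal O(n)$ operations for fixed $k$ and $p$. Lower bounds on $p_n$ apply in particular to banded pencils.

\begin{problem}\label{prob:main}
For which nodes, weights, poles and directions does $p_n$ remain bounded as $n$ grows, and what is its value?
\end{problem}

To describe all recurrence pencils, let $\cS_l=\spn\{\vec r_{k+1},\ldots,\vec r_{k+l}\}$ for $l\le n-k$. This space consists of the elements of $\cR_{k+l}$ that vanish at infinity. We complete the chain by $\cS_{n-k+j}=\cS_{n-k}+\cR_j$ for $j\le k$. Associate with column $l$ of $K$ the function $\vec\kappa_l=\sum_ik_{il}\vec\phi_i$. Equation~\eqref{eq:rec} implies $z\vec\kappa_l\in\cR_{k+l}$, and so $\vec\kappa_l\in\cS_l$. Conversely, $z\cS_l\subset\cR_{k+l}$ for $l\le n-k$. The recurrence pencils therefore correspond to the bases $\vec\kappa_1,\ldots,\vec\kappa_n$ of $\cR_n$ with $\vec\kappa_l\in\cS_l$ for $l\le n-k$, through
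\begin{equation}\label{eq:entries}
k_{il}=\vec q_i^HE_n\vec\kappa_l,\qquad h_{il}=(Z^H\vec q_i)^HE_n\vec\kappa_l .
\end{equation}
Since $\vec\kappa_l\notin\cS_{l-1}$, we have $k_{l+k,l}\ne0$, and the residue of \eqref{eq:rec} at $\zeta_l$ gives $\zeta_l=h_{l+k,l}/k_{l+k,l}$, as in~\cite{Vermeiren}.

\begin{lemma}\label{lem:rank}
For a solvable IEP, let $s_j(n)=\dim(E_n\cR_j+Z^HE_n\cR_j)-j$. Then $p_n=\max_{j\le n}s_j(n)$. In particular, $p_n\le n/2$.
\end{lemma}
\begin{proof}
Let $U_j=E_n\cR_j+Z^HE_n\cR_j$. By \eqref{eq:entries}, column $l$ of the pencil vanishes in the first $j$ rows if and only if $E_n\vec\kappa_l\in U_j^\perp$. At most $\dim U_j^\perp=n-j-s_j(n)$ columns have this property, so $p_n\ge s_j(n)$.

For any two chains of subspaces of $\C^n$, there is a basis such that each member of either chain is spanned by basis vectors. This is the Bruhat decomposition. Apply it to the chains $(E_n\cS_l)$ and $(U_j^\perp)$, and order the basis along the first chain. In the resulting pencil, exactly $j+s_j(n)$ columns meet the first $j$ rows, for every $j$. Finally, $s_j(n)\le\min(j,n-j)$.
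\end{proof}

\section{Location of the nodes}\label{sec:nodes}
In this section, $n$ is fixed, and nothing is assumed about the weights and directions except solvability.

\begin{definition}
For $P(z,y)=\sum p_{ab}z^ay^b$, let $P^*(z,y)=\sum\bar p_{ab}z^by^a$. We call $P$ \emph{Hermitian} if $P^*=P$. A \emph{curve of bidegree at most $k$} is a set $\{z\in\C:G(z,\bar z)=0\}$, where $G\neq0$ is Hermitian and has degree at most $k$ in each variable.
\end{definition}

The infinite curves of bidegree at most $1$ are the lines and circles. Bidegree at most $2$ includes conics, lima\c{c}ons, Cassini ovals and pairs of circles. We need a standard consequence of B\'ezout's theorem on $\mathbb P^1\times\mathbb P^1$, by which coprime polynomials of degrees $(a,b)$ and $(a',b')$ in $(z,y)$ have at most $ab'+a'b$ common zeros.

\begin{lemma}\label{lem:bezout}
Let $P\ne0$ have degree at most $D$ in $z$ and at most $k$ in $y$.
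\begin{enumerate}[label=(\alph*)]
\item All but at most $D^2+k^2$ solutions of $P(z,\bar z)=0$ lie on one curve of bidegree at most $k$.
\item If $P$ is irreducible and there are infinitely many solutions, then $P$ is a constant multiple of a Hermitian polynomial.
\item If $g\in\C(z)$ and $\bar z=g(z)$ has infinitely many solutions, they lie on a line or a circle.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G=\gcd(P,P^*)$. Since $G^*$ is also a greatest common divisor, $G$ can be scaled to be Hermitian. Its degree in $y$, and hence in $z$, is at most $k$. Write $P=GP_1$. Then $P_1$ and $P_1^*$ are coprime, and $P_1^*(z,\bar z)=\overline{P_1(z,\bar z)}$. Every solution off the curve of $G$ gives a common zero of $P_1$ and $P_1^*$, which proves (a). In (b), $G$ cannot be constant, so $P_1$ is constant. For (c), write $g=a/b$ in lowest terms and apply (b) to $b(z)y-a(z)$.
\end{proof}

\begin{theorem}\label{thm:nodes}
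Suppose that the IEP of size $n$ is solvable and that $p_n\le p$, where $p\ge1$. Let $D=k+\frac12(p-1)k(k+1)$. Then there is a polynomial $P\ne0$, of degree at most $D$ in $z$ and at most $k$ in $y$, with $P(z_i,\bar z_i)=0$ for all $i$. Consequently, all but at most $D^2+k^2$ nodes lie on one curve of bidegree at most $k$.
\end{theorem}
\begin{proof}
Define the linear map $B:\cR_n\to\cR_n$ by $E_nB=Z^HE_n$. By Lemma~\ref{lem:rank}, the induced map $\cR_j\to\cR_n/\cR_j$ has rank at most $p$. By induction on $r$, the space
\[
\mathcal L_{j,r}=\{\vec\phi\in\cR_j:B\vec\phi,\ldots,B^r\vec\phi\in\cR_j\}
\]
has codimension at most $rp$ in $\cR_j$.

We use exterior products of vectors in $\C^k$. Because $\vec d_l\wedge\vec d_l=0$, an exterior product of elements of $\cR_j$ has only simple poles. They lie among the $\zeta_l$ with $l\le j-k$, and the residue at $\zeta_l$ has the form $\vec d_l\wedge(\cdots)$. The product is also bounded at infinity.

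We construct functions $\vec\psi_1,\ldots,\vec\psi_t\in\cR_n$, independent over $\C(z)$, with two properties. First, their $\C(z)$-span $\mathcal M$ contains $B\vec\psi_1,\ldots,B\vec\psi_t$. Second, the set $\Pi$ of poles in $z$ of
\[
\Omega(z,y)=(y\vec\psi_1-B\vec\psi_1)\wedge\cdots\wedge(y\vec\psi_t-B\vec\psi_t)
\]
satisfies
\begin{equation}\label{eq:Pi}
|\Pi|\le\sum_{\rho=k-t+1}^k\bigl(\rho(p-1)+1\bigr).
\end{equation}
We start from $t=0$, $\mathcal M=\{\vec0\}$ and $\Omega=1$. At every stage, let $\nu(z)$ be a generator of $\bigwedge^t\mathcal M$ with coprime polynomial components. Then $\nu$ has no zeros, and $\Omega=\chi\nu$ with $\chi\in\C(z)[y]$ of degree exactly $t$ in $y$. Put $r=k-t$ and $c_j=j-\dim(\cR_j\cap\mathcal M)$.

\emph{Step 1: enlarging $\mathcal M$.} Suppose that $c_n>rp$, which implies $r\geq1$. Since $c_0=0$ and $c_j$ grows in steps of at most one, there is a $j$ with $c_j=rp+1$. By comparing codimensions, we find $\vec\phi\in\mathcal L_{j,r}\setminus\mathcal M$. Let $a$ be the least integer for which $B^a\vec\phi$ lies in the $\C(z)$-span of $\mathcal M$ and $\vec\phi,\ldots,B^{a-1}\vec\phi$. Then $1\le a\le r$. We append $\vec\phi,\ldots,B^{a-1}\vec\phi$ to the list. This preserves the first property and replaces $\Omega$ by $\Omega\wedge\Theta$, where $\Theta$ is, for each $y$, a product of elements of $\cR_j$.

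\emph{Step 2: counting the new poles.} There are none if $j\le k$, so let $j>k$. Call $l\le j-k$ \emph{active} if $\nu(\zeta_l)\wedge\vec d_l\ne0$. If $l$ is not active and $\zeta_l\notin\Pi$, the residue of $\Omega\wedge\Theta$ at $\zeta_l$ is $\chi(\zeta_l,y)\,\nu(\zeta_l)\wedge\vec d_l\wedge(\cdots)=0$. Thus only active indices give new poles.

Every $\vec\psi=\vec\beta+\sum_l\alpha_l\vec r_{k+l}$ in $\cR_j\cap\mathcal M$ satisfies $\nu\wedge\vec\psi=0$. Taking residues gives $\alpha_l=0$ for each active $l$. Letting $z\to\infty$ gives $\nu_\infty\wedge\vec\beta=0$, where $\nu_\infty\neq0$ is the leading coefficient of $\nu$. This confines $\vec\beta$ to a space of dimension at most $t$. Hence there are at most $c_j-r=r(p-1)+1$ active indices, and \eqref{eq:Pi} is preserved.

\emph{Step 3: the polynomial.} After at most $k$ enlargements, we have $c_n\le rp$. Let $P_0=\chi\prod_{\zeta\in\Pi}(z-\zeta)$. The components of $P_0\nu$ are polynomials of degree at most $|\Pi|$ in $z$. Since the components of $\nu$ are coprime, the same holds for $P_0$.

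The space $E_n(\cR_n\cap\mathcal M)$ has codimension $c_n$ in $\C^n$. Hence, for all but at most $rp$ nodes, there is a $\vec\psi\in\cR_n\cap\mathcal M$ with $\vec w_i^H\vec\psi(z_i)\ne0$. Consider such a node. By the definition of $B$, the row $\vec w_i^H$ annihilates the $t$ factors of $\Omega(z_i,\bar z_i)$. If these factors were independent, the identity $\Omega\wedge\vec\psi=0$ would put $\vec\psi(z_i)$ in their span, which is impossible. Thus $\Omega(z_i,\bar z_i)=0$, and so $P_0(z_i,\bar z_i)=0$.

Let $P$ be the product of $P_0$ and the factors $z-z_i$ for the remaining nodes. Since $rp\le\sum_{\rho=1}^r(\rho(p-1)+1)$, its degree in $z$ is at most $D$ by \eqref{eq:Pi}. Lemma~\ref{lem:bezout}(a) completes the proof.
\end{proof}

For example, a five-diagonal pencil for $k=2$ forces all but at most $29$ nodes onto a curve of bidegree at most $2$, however large $n$ is.

\section{Weights and tangential directions}\label{sec:directions}
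We now consider infinite sequences of nodes, weights, poles and directions, as they would be supplied to the updating algorithm of~\cite{Vermeiren}. We call these data \emph{admissible} if the IEP is solvable for infinitely many $n$. Admissible data have \emph{short recurrences} if $p_n$ is bounded over those $n$. For indices, \emph{almost all} means all but finitely many. We write $E\vec\phi$ for the infinite sequence $(\vec w_i^H\vec\phi(z_i))_{i\ge1}$, and $Y$ for the multiplication of a sequence by $(\bar z_i)_{i\ge1}$.

\subsection{Removing rational dependencies}
\begin{definition}
The weights are \emph{free} if
\[
\cN=\{\vec\psi\in\C(z)^k:\vec w_i^H\vec\psi(z_i)=0\text{ for almost all }i\}
\]
is zero. The directions are \emph{free} if
\[
\mathcal G=\{\vec g\in\C(z)^k:\vec g(\zeta_l)^T\vec d_l=0\text{ for almost all }l\}
\]
is zero.
\end{definition}

In general, let $\mathcal D=\{\vec\psi\in\C(z)^k:\vec g^T\vec\psi=0\text{ for all }\vec g\in\mathcal G\}$. Choose a rational matrix $[T,T_0]$ whose columns form a $\C(z)$-basis of $\mathcal D$, such that the columns of $T_0$ form a basis of $\mathcal D\cap\cN$. Let $t$ be the number of columns of $T$. For almost all $l$, this matrix and a fixed basis of $\mathcal G$ are finite and of full rank at $\zeta_l$, so the range of $[T,T_0](\zeta_l)$ contains $\vec d_l$. We define the \emph{reduced weights} $\vec u_i\in\C^t$ and \emph{reduced directions} $\vec x_l\in\C^t$ by
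\begin{equation}\label{eq:reduced}
\vec u_i^H=\vec w_i^HT(z_i),\qquad \vec d_l=T(\zeta_l)\vec x_l+T_0(\zeta_l)\vec x_l',
\end{equation}
and set them to zero for the finitely many indices at which \eqref{eq:reduced} does not determine them. If the weights and directions are free, we take $T=I$, and nothing changes.

For a rational matrix $M$ and a point $\zeta$ at which it is finite, write $\Delta_M(z,\zeta)=(M(z)-M(\zeta))/(z-\zeta)$. If $q$ is the least common denominator of $M$, then $q(z)\Delta_M(z,\zeta)$ is a polynomial in $z$ whose degree is bounded independently of $\zeta$. Hence all functions $\Delta_M(\cdot,\zeta)\vec x$ lie in one finite-dimensional space.

\begin{lemma}\label{lem:reduction}
The reduced weights and the reduced directions are free. Moreover, let $\vec v_l$ be the sequence $(\vec u_i^H\vec x_l/(z_i-\zeta_l))_{i\ge1}$. There is a finite-dimensional space $\cX$ that contains $E\cR_k$ and all differences $E\vec r_{k+l}-\vec v_l$.
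\end{lemma}
\begin{proof}
If $\vec u_i^H\vec\psi(z_i)=0$ for almost all $i$, then $T\vec\psi\in\mathcal D\cap\cN$, so $\vec\psi=\vec0$. If $\vec h(\zeta_l)^T\vec x_l=0$ for almost all $l$, choose $\vec g$ with $\vec g^T[T,T_0]=[\vec h^T,\vec0^T]$. Then $\vec g\in\mathcal G$, so $\vec h=\vec0$. Finally, there are $i_0$ and $l_0$ such that
\[
\vec w_i^H\vec r_{k+l}(z_i)-\frac{\vec u_i^H\vec x_l}{z_i-\zeta_l}
=-\vec w_i^H\bigl(\Delta_T(z_i,\zeta_l)\vec x_l+\Delta_{T_0}(z_i,\zeta_l)\vec x_l'\bigr)
\]
for $i>i_0$ and $l>l_0$. The right-hand sides span a finite-dimensional space of sequences. The first $i_0$ coordinates, the first $l_0$ poles and $E\cR_k$ add finitely many dimensions.
\end{proof}

\subsection{The characterization}
\begin{definition}
A \emph{Schwarz matrix} for the data is a matrix $F\in\C(z)^{t\times t}$ such that
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $\vec u_i^HF(z_i)=\bar z_i\vec u_i^H$ for almost all $i$,
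\item\label{S2} $F(\zeta_l)\vec x_l=\eta_l\vec x_l$, with some $\eta_l\in\C$, for almost all $l$.
\end{enumerate}
\end{definition}

The name refers to the Schwarz function of a curve~\cite{Davis}. Because the reduced weights are free, at most one $F$ satisfies \ref{S1}.

\begin{theorem}\label{thm:main}
Admissible data have short recurrences if and only if they have a Schwarz matrix.
\end{theorem}
\begin{proof}
Let $s_j=\dim(E\cR_j+YE\cR_j)-j$. Truncation to $n$ entries is injective on a given finite-dimensional space of sequences when $n$ is large. Hence, for solvable $n\ge j$,
\begin{equation}\label{eq:trunc}
s_j(n)\le s_j,\quad\text{with equality if $n$ is large enough.}
\end{equation}
Also $\dim E\cR_j=j$, by admissibility. By Lemma~\ref{lem:rank}, the recurrences are short if and only if $\sup_js_j<\infty$.

Suppose that $F$ is a Schwarz matrix. Outside fixed finite sets of indices $i$ and $l$, conditions \ref{S1} and \ref{S2} give
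\[
(\bar z_i-\eta_l)\frac{\vec u_i^H\vec x_l}{z_i-\zeta_l}=\vec u_i^H\Delta_F(z_i,\zeta_l)\vec x_l .
\]
Put $\eta_l=0$ for the excluded $l$. Then all $(Y-\eta_l)\vec v_l$ lie in one finite-dimensional space $\cX'$. By Lemma~\ref{lem:reduction}, $YE\cR_j\subset E\cR_j+\cX+Y\cX+\cX'$ for every $j$, so the $s_j$ are bounded.

Conversely, suppose that $s_j\le p$ for all $j$, and let $V=\bigcup_jE\cR_j$. Any $p+1$ elements of $YV$ lie in some $YE\cR_j$ and are dependent modulo $E\cR_j$. Hence $\dim(V+YV)/V\le p$.

Let $\mathbb X$ be the space of sequences modulo those of finite support. Since the nodes are distinct, $\mathbb X$ is a vector space over $\C(z)$, where $g$ acts as multiplication by $(g(z_i))_i$. The operator $Y$ is $\C(z)$-linear on $\mathbb X$. So is the map
\[
E':\C(z)^t\to\mathbb X,\qquad E'\vec\psi=(\vec u_i^H\vec\psi(z_i))_i,
\]
which is injective because the reduced weights are free. Let $\cR'$ be the complex span of the functions $\vec x_l/(z-\zeta_l)$. By Lemma~\ref{lem:reduction}, $V+\cX=E'\cR'+\cX$ in $\mathbb X$. Therefore
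\[
\mathcal L=\{\vec\psi\in\cR':YE'\vec\psi\in E'\cR'\}
\]
has finite codimension in $\cR'$.

For $\vec x_l\ne\vec0$, write the residue of $\vec\psi\in\cR'$ at $\zeta_l$ as $\alpha_l(\vec\psi)\vec x_l$. The functionals $\alpha_l$ are linearly independent, so only finitely many of them vanish identically on $\mathcal L$. Thus
\begin{equation}\label{eq:residue}
\text{for almost all $l$, some $\vec\psi\in\mathcal L$ has residue $\vec x_l$ at $\zeta_l$.}
\end{equation}
If $\vec h\in\C(z)^t$ satisfies $\vec h^T\vec\psi=0$ for all $\vec\psi\in\mathcal L$, then \eqref{eq:residue} gives $\vec h(\zeta_l)^T\vec x_l=0$ for almost all $l$, and so $\vec h=\vec0$. Hence $\mathcal L$ spans $\C(z)^t$ over $\C(z)$. It follows that $Y$ maps the range of $E'$ into itself. Consequently $YE'=E'F$ for some $F\in\C(z)^{t\times t}$, which is \ref{S1}.

Since $E'$ is injective, $F\mathcal L\subset\cR'$. For almost all $l$, the matrix $F$ is finite at $\zeta_l$ and \eqref{eq:residue} provides a function $\vec\psi$. Then $F(\zeta_l)\vec x_l$ is the residue of $F\vec\psi\in\cR'$ at $\zeta_l$, and therefore a multiple of $\vec x_l$. This is \ref{S2}.
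\end{proof}

The experiments in~\cite{Vermeiren} use Gaussian directions. For these, no curves appear beyond those of the scalar case.

\begin{corollary}\label{cor:random}
Fix the nodes, weights and poles. If almost all nodes lie on one line or circle, every admissible choice of directions gives short recurrences. Otherwise, independent standard complex Gaussian directions give short recurrences with probability zero.
\end{corollary}
\begin{proof}
On a line or circle, $\bar z=g(z)$ for a M\"obius function $g$, and $gI$ is a Schwarz matrix.

For the second claim, fix $L$ and $l_0$, and consider the polynomial vectors $\vec g$ of degree at most $L$ with $\vec g(\zeta_l)^T\vec d_l=0$ for $l_0\le l<l_1$. A nonzero $\vec g$ cannot vanish at all of the next $L+1$ poles. So this space, while nonzero, almost surely loses a dimension when $l_1$ increases by $L+1$. Hence the directions are almost surely free. In that case $[T,T_0]$ is square and can be chosen independently of the directions, and so can the only possible $F$. Moreover, $\vec u_i\ne\vec0$ for almost all $i$, and $\vec x_l$ has a density for almost all $l$. Unless $F=gI$ with $g\in\C(z)$, condition \ref{S2} therefore fails almost surely. If $F=gI$, then \ref{S1} and Lemma~\ref{lem:bezout}(c) put almost all nodes on a line or circle.
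\end{proof}

\subsection{The exact width}
We recall two equivalent descriptions of the McMillan degree $\deg F$~\cite{Kalman,Kailath}. It is a sum over the poles of $F$ in $\C\cup\{\infty\}$. The contribution of a pole is the highest order with which it occurs in a minor of $F$. It is also the rank of the block Hankel matrix formed from the coefficients of the principal part of $F$ at that pole. The principal part at infinity is the polynomial part without its constant term.

Let $F\in\C(z)^{k\times k}$. For a rational vector $\vec\phi$ that is analytic at the poles of $F$, let $\pi(\vec\phi)$ be the sum of the principal parts of $F\vec\phi$ at these poles. It is obtained by applying the Hankel matrices to the Taylor coefficients of $\vec\phi$. Hence the range $\mathcal P$ of $\pi$ has dimension $\deg F$, and $\pi(\vec\phi)=\vec0$ amounts to $\deg F$ independent conditions on these Taylor coefficients. If $F$ is finite at the $\zeta_l$, partial fractions give
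\begin{equation}\label{eq:partial}
F\vec\phi=\vec c+\pi(\vec\phi)+\sum_l\alpha_l\frac{F(\zeta_l)\vec d_l}{z-\zeta_l}
\qquad\text{for }\vec\phi=\vec\beta+\sum_l\alpha_l\vec r_{k+l},
\end{equation}
with a constant vector $\vec c$.

\begin{theorem}\label{thm:width}
Consider admissible data with free weights and free directions, and with a Schwarz matrix $F$ that is finite at every $z_i$ and $\zeta_l$. Let $m_w$ and $m_d$ be the numbers of indices at which the equations in \ref{S1} and \ref{S2}, respectively, fail. Then $\deg F\ge k$, and
\[
p_n\le\deg F+m_w+m_d
\]
for every solvable $n$, with equality for all sufficiently large solvable $n$.
\end{theorem}
\begin{proof}
Write $\det(yI-F(z))=G(z,y)/g(z)$, where $G$ is a product of irreducible polynomials of positive degree in $y$, and $g$ is its leading coefficient in $y$. Let $P$ be one of these factors. The matrix $P(z,F(z))$ is singular over $\C(z)$, so it has a null vector $\vec\psi\ne\vec0$. By \ref{S1}, $P(z_i,\bar z_i)\,\vec w_i^H\vec\psi(z_i)=0$ for almost all $i$. As the weights are free, $P(z_i,\bar z_i)=0$ infinitely often. By Lemma~\ref{lem:bezout}(b), $P$ has equal degrees in $z$ and $y$. Hence $G$ has degree $k$ in $z$. For generic $y_0$, the polynomial $G(\cdot,y_0)$ has degree $k$ and is coprime to $g$. Thus $k\le\deg\det(y_0I-F)\le\deg F$.

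For $j<k$ we have $s_j\le j<\deg F$. Let $j\ge k$. Then $s_j$ is the codimension in $\cR_j$ of the space of all $\vec\phi$ with $YE\vec\phi\in E\cR_j$. If $YE\vec\phi=E\vec\psi$, then $\vec\psi=F\vec\phi$, by \ref{S1} and the freeness of the weights. In view of \eqref{eq:partial}, this space is therefore described by the conditions
\begin{itemize}
\item $\pi(\vec\phi)=\vec0$,
\item $\vec w_i^H(F(z_i)-\bar z_iI)\vec\phi(z_i)=0$ at the $m_w$ exceptional nodes,
\item $\alpha_l=0$ at the $m_d$ exceptional poles.
\end{itemize}
These are $\deg F+m_w+m_d$ linear conditions. By \eqref{eq:trunc} and Lemma~\ref{lem:rank}, it remains to prove that they are independent on $\bigcup_j\cR_j$, and hence on $\cR_j$ for large $j$.

Suppose that a linear combination of them vanishes on $\bigcup_j\cR_j$. The part that comes from the first two groups has the form $\Lambda(\vec\phi)=\sum_{a,s}\vec c_{a,s}^T\vec\phi_{a,s}$. Here $a$ runs over the poles of $F$ and the exceptional nodes, and $\vec\phi_{a,s}$ is the coefficient of $(z-a)^s$, or of $z^{-s}$ if $a=\infty$. We have $\Lambda(\vec r_{k+l})=\vec g(\zeta_l)^T\vec d_l$ with
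\[
\vec g(\zeta)=\sum_{s\ge1}\vec c_{\infty,s}\zeta^{s-1}-\sum_{a\ne\infty}\sum_{s\ge0}\frac{\vec c_{a,s}}{(\zeta-a)^{s+1}} .
\]
This value is zero for every nonexceptional $l$. Since the directions are free, $\vec g=\vec0$. Testing on constant vectors gives $\vec c_{\infty,0}=\vec0$ as well, so all $\vec c_{a,s}$ vanish. The conditions in the first two groups are independent as forms in the Taylor coefficients, so their multipliers are zero. Testing on $\vec r_{k+l}$ for the exceptional $l$ shows that the remaining multipliers are zero.
\end{proof}

Under the assumptions of this theorem, every direction that is not an eigenvector costs exactly one unit of width, and the eventual width is never less than $k$.

\section{Banded pencils}\label{sec:banded}
This section removes the column permutation and shows that the width $k$ is attained. We return to a single solvable IEP of size $n$.

Suppose that $F\in\C(z)^{k\times k}$ has degree $p\ge k$, is finite at the nodes and poles, and satisfies \eqref{eq:intro} for all $i\le n$ and $l\le n-k$. Then $E_nF\vec\phi=Z^HE_n\vec\phi$. For $j\ge k$, put $\cU_j=\cR_j+\mathcal P$. The sum is direct, because a nonzero element of $\mathcal P$ has a pole at a pole of $F$. By \eqref{eq:partial},
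\begin{equation}\label{eq:U}
\dim\cU_j=j+p,\qquad\cR_j+F\cR_j\subset\cU_j,\qquad(F-\eta_lI)\vec r_{k+l}\in\cU_k .
\end{equation}
For $j=k-1,\ldots,1$, choose a hyperplane $\cU_j$ of $\cU_{j+1}$ that contains $\cR_j+F\cR_j$. This is possible since $2j\le j+p$. We call the problem \emph{regular} if, for $j=1,\ldots,n-p$, no nonzero element of $\cS_{j+p}$ is orthogonal to $\cU_j$.

\begin{proposition}\label{prop:banded}
Under these assumptions, $p_n\le p$. If the problem is regular, there is a recurrence pencil with at most $k$ subdiagonals and $p$ superdiagonals, and it satisfies
\[
\frac{h_{l+k,l}}{k_{l+k,l}}=\zeta_l\quad(l\le n-k),\qquad
\frac{h_{l+k,\,l+k+p}}{k_{l+k,\,l+k+p}}=\bar\eta_l\quad(l\le n-k-p).
\]
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:U} and Lemma~\ref{lem:rank}. For $m\le p+1$, take any $\vec\kappa_m\in\cS_m\setminus\cS_{m-1}$. For $m\geq p+2$, take a nonzero $\vec\kappa_m\in\cS_m$ orthogonal to the $(m-1)$-dimensional space $\cU_{m-p-1}$. By regularity, $\vec\kappa_m\notin\cS_{m-1}$, so we obtain a recurrence pencil. Its entries $k_{im}=\langle\vec\kappa_m,\vec\phi_i\rangle$ and $h_{im}=\langle\vec\kappa_m,F\vec\phi_i\rangle$ vanish for $i\le m-p-1$.

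Let $i=l+k\le n-p$. By \eqref{eq:U}, $(F-\eta_lI)\vec\phi_i\in\cU_{i-1}$, and so $h_{i,i+p}=\bar\eta_lk_{i,i+p}$. If $k_{i,i+p}$ were zero, then $\vec\kappa_{i+p}$ would be orthogonal to $\cU_i$, contrary to regularity.
\end{proof}

The number $\bar\eta_l$ is a Schwarz reflection of $\zeta_l$ in the curve $\det(\bar zI-F(z))=0$. This reflection has up to $k$ values, and the direction selects one of them. When the eigenvalues of $F(\zeta_l)$ are simple, the direction can thus be recovered from $F$ and one ratio on the outermost superdiagonal. For scalar tridiagonal pencils, the appearance of a second set of poles on the superdiagonal is known~\cite{VVV2019}.

\subsection{Construction on a given curve}
Let $G(z,y)=\sum_{b=0}^kg_b(z)y^b$ be an irreducible Hermitian polynomial with $g_k\ne0$, and suppose that its curve $\Gamma$ is infinite. If $g_k(\zeta)\ne0$, we call a direction at $\zeta$ \emph{adapted} if it is a nonzero multiple of the coefficient vector of
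\[
\frac{G(\zeta,y)}{y-\eta}
\]
in the basis $1,y,\ldots,y^{k-1}$, for a root $\eta$ of $G(\zeta,\cdot)$. Up to scaling, there are at most $k$ adapted directions at each pole.

\begin{theorem}\label{thm:curves}
Let $G$ and $\Gamma$ be as above. Fix $n\ge k$, poles $\zeta_1,\ldots,\zeta_{n-k}$ with $g_k(\zeta_l)\ne0$, and their directions. Draw nodes $z_i\in\Gamma$ and scalars $c_i>0$ independently from distributions without atoms, and put
\[
\vec w_i=c_i[1,z_i,\ldots,z_i^{k-1}]^T .
\]
Then, almost surely, the IEP is solvable and the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If all directions are adapted, then Proposition~\ref{prop:banded} applies with $p=k$, and the problem is regular. In particular, there is a $(2k+1)$-diagonal recurrence pencil.
\item If $m$ of the first $\lfloor(n-k)/2\rfloor$ directions are not adapted, then $p_n\ge m$.
\end{enumerate}
\end{theorem}
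\begin{proof}
Almost surely, the nodes are distinct and avoid the poles and the zeros of $g_k$. Let $F$ be the companion matrix
\[
F\vec e_b=\vec e_{b+1}\quad(b<k),\qquad F\vec e_k=-\frac1{g_k}[g_0,\ldots,g_{k-1}]^T,
\]
which represents multiplication by $y$ modulo $G$. Then $\vec w_i^HF(z_i)=\bar z_i\vec w_i^H$, and the eigenvectors of $F(\zeta_l)$ are exactly the adapted directions. Only the last column of $F$ is nonconstant. The polynomials $g_0,\ldots,g_k$ are coprime and their largest degree is $k$, so $\deg F=k$.

For a nonzero $\vec\psi\in\C(z)^k$, the numerator of $\sum_b\psi_b(z)y^{b-1}$ has degree less than $k$ in $y$, and is therefore coprime to $G$. Hence $[1,\bar z,\ldots,\bar z^{k-1}]\vec\psi(z)$ has finitely many zeros on $\Gamma$. Now fix $N\le n$ rational vectors that are independent over $\C$, and evaluate the corresponding scalar functions at $z_1,\ldots,z_N$. The resulting determinant is almost surely nonzero. Indeed, if its leading minor of order $N-1$ is nonzero, then it vanishes for only finitely many $z_N$, and we can use induction. In particular, $E_n$ is almost surely injective on any fixed space of dimension at most $n$. This proves solvability.

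For (a), consider the matrix of inner products between bases of $\cS_{j+k}$ and $\cU_j$. By the Cauchy--Binet formula, its determinant is a polynomial in $c_1^2,\ldots,c_n^2$. The coefficient of $c_1^2\cdots c_{j+k}^2$ is a determinant of the above kind times the conjugate of another one. So the polynomial is almost surely nonzero, and so is its value. Hence the problem is regular.

For (b), let $j=k+\lfloor(n-k)/2\rfloor$. If $\vec d_l$ is not adapted, the residue of $F\vec r_{k+l}$ at $\zeta_l$ is not a multiple of $\vec d_l$, and $F\vec r_{k+l}$ is finite at the other prescribed poles. Thus $\cR_j+F\cR_j$ contains a subspace of dimension $j+m\le n$. Almost surely $E_n$ is injective on it, so $s_j(n)\ge m$.
\end{proof}

The bidegree $k$ in Theorem~\ref{thm:nodes} is therefore optimal. Moreover, for the same nodes, weights and poles, an arbitrarily small change of all directions raises the width from at most $k$ to at least $\lfloor(n-k)/2\rfloor$. This is close to the upper bound $n/2$ of Lemma~\ref{lem:rank}.

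\subsection{Tangential rational Lanczos algorithm}
In the setting of Proposition~\ref{prop:banded}, the tangential rational Arnoldi algorithm of~\cite{Vermeiren} can be shortened. We add the first $k+p$ poles with that algorithm. Every later pole $\zeta_m$ is added in two steps.
\begin{enumerate}
\item Find a nonzero $\vec\psi\in\spn\{\vec\phi_{m-p},\ldots,\vec\phi_{m+k-1}\}$ such that $\vec\psi(\zeta_m)$ is a multiple of $\vec d_m$, and $\vec\kappa=\vec\psi/(z-\zeta_m)$ is orthogonal to the fixed space $\cU_k$.
\item Obtain $\vec\phi_{m+k}$ by orthonormalizing $\vec\kappa$ against $\vec\phi_{m-p},\ldots,\vec\phi_{m+k-1}$ only.
\end{enumerate}

\begin{proposition}
In the setting of Proposition~\ref{prop:banded}, assume that the problem is regular and that $\zeta_m\ne\bar\eta_l$ for $l<m$. Given a basis of $\cU_k$, the algorithm computes $Q$ and the recurrences \eqref{eq:rec} in $\mathcal O(n^2)$ arithmetic operations, for fixed $k$ and $p$.
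\end{proposition}
\begin{proof}
Step 1 has the solution $(z-\zeta_m)\vec\kappa_m$, with $\vec\kappa_m$ as in the proof of Proposition~\ref{prop:banded}. Conversely, every solution gives $\vec\kappa\in\cS_m$. For $k+l\le m-p-1$, the last relation in \eqref{eq:U} yields
\[
0=\langle\vec\psi,\vec r_{k+l}\rangle=\langle\vec\kappa,(F-\bar\zeta_mI)\vec r_{k+l}\rangle=(\bar\eta_l-\zeta_m)\langle\vec\kappa,\vec r_{k+l}\rangle .
\]
So $\vec\kappa$ is orthogonal to $\cU_{m-p-1}$, and $\vec\kappa\notin\cS_{m-1}$ by regularity. This justifies Step 2. The coefficients of $\vec\kappa$ and of $z\vec\kappa=\vec\psi+\zeta_m\vec\kappa$ form column $m$ of the pencil. The values $\vec\phi_i(\zeta_m)$ follow from the earlier columns in $\mathcal O(n)$ operations. The remaining work consists of a bounded number of operations on vectors of length $n$ and a linear system of bounded size.
\end{proof}

\section{Connection to rational approximation}\label{sec:approx}
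In~\cite{Vermeiren}, the linearized least-squares approximation of a function $f$ leads to $k=2$ and $\vec w_i^H=[1,-f(z_i)]$. We use these weights throughout this section. As before, the nodes and poles are fixed, disjoint infinite sequences; we do not model the greedy selection of support points.

\subsection{The lightning method}
The lightning method has $\vec d_l=\vec e_1$ for all $l$. These directions are not free.

\begin{corollary}\label{cor:lightning}
Admissible data with the lightning directions have short recurrences if and only if almost all nodes lie on one line or circle.
\end{corollary}
\begin{proof}
Here $\mathcal D=\C(z)\vec e_1$ and $\vec e_1\notin\cN$. So $t=1$, and we can take $u_i=x_l=1$. A Schwarz matrix is then a rational function with $F(z_i)=\bar z_i$ for almost all $i$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:bezout}(c).
\end{proof}

\subsection{The AAA algorithm}
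For AAA, the poles are the support points and $\vec d_l=[f(\zeta_l),1]^T$. The row $[1,-f]$ annihilates the column $[f,1]^T$. The left and right eigenvectors of a $2\times2$ matrix for different eigenvalues are related in the same way, which makes \ref{S1} and \ref{S2} compatible.

\begin{corollary}\label{cor:aaa}
Consider admissible data with the AAA directions. Assume that $f$ agrees with a rational function neither at almost all nodes nor at almost all poles. The recurrences are short if and only if one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item Almost all nodes lie on one line or circle.
\item There are $a_0,a_1,b_0,b_1\in\C(z)$ such that $f^2=a_0+a_1f$ at almost all nodes and poles, and $\bar z=b_0+b_1f$ at almost all nodes.
\end{enumerate}
For $f(z)=\sqrt z$, with any choice of signs, the recurrences are short if and only if almost all $z_i$, or almost all $\sqrt{z_i}$, lie on one line or circle.
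\end{corollary}
\begin{proof}
The assumption says that the weights and directions are free. At a given point, $[f,1]^T$ is a right eigenvector of $F$ if and only if
\begin{equation}\label{eq:quad}
[1,-f]\,F\,[f,1]^T=-F_{21}f^2+(F_{11}-F_{22})f+F_{12}=0 .
\end{equation}
The same equation expresses that $[1,-f]$ is a left eigenvector, whose eigenvalue is then $F_{11}-F_{21}f$. A Schwarz matrix with $F_{21}\ne0$ thus gives (ii), and one with $F_{21}=0$ gives (i) by Lemma~\ref{lem:bezout}(c). Conversely, (i) is covered by Corollary~\ref{cor:random}, and (ii) gives the Schwarz matrix
\begin{equation}\label{eq:Faaa}
F=\begin{bmatrix}b_0&-a_0b_1\\-b_1&b_0+a_1b_1\end{bmatrix}.
\end{equation}

Now let $f(z)=\sqrt z$, which agrees with no rational function on an infinite set, and put $\xi_i=\sqrt{z_i}$. Every rational function of $\xi$ can be written as $R(\xi)=b_0(\xi^2)+\xi b_1(\xi^2)$. So (ii) says that $\bar z_i=R(\xi_i)$ for some rational $R$ and almost all $i$. This holds if almost all $\xi_i$ lie on a line or circle. Conversely, suppose that it holds. If $b_1=0$, we obtain (i). Otherwise $R$ is nonconstant, and conjugation gives
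\[
\bar\xi_i=\frac{\xi_i^2-\bar b_0(R(\xi_i))}{\bar b_1(R(\xi_i))}
\]
for almost all $i$, where $\bar b_0$ and $\bar b_1$ have conjugated coefficients. Lemma~\ref{lem:bezout}(c) completes the proof.
\end{proof}

Apart from rays and circles, the squares of lines and circles are parabolas with focus $0$ and lima\c{c}ons.

\begin{example}
Let $z_i=\xi_i^2$ and $\zeta_l=\sigma_l^2$, where $\xi_i=t_i+\ii$, $\sigma_l=\tau_l+\ii$, and the real numbers $t_i$ and $\tau_l$ are all distinct. The nodes and support points lie on a parabola. For $f(z)=\sqrt z$, we have $\vec w_i^H=[1,-\xi_i]$ and $\vec d_l=[\sigma_l,1]^T$. The basis functions evaluate to $1$, $-\xi_i$ and $-1/(\xi_i+\sigma_l)$. They form a nonsingular Cauchy--Vandermonde matrix, so the IEP is solvable for every $n\ge2$.

Since $\bar z_i=(\xi_i-2\ii)^2=z_i-4-4\ii\xi_i$, formula \eqref{eq:Faaa} gives
\[
F(z)=\begin{bmatrix}z-4&4\ii z\\4\ii&z-4\end{bmatrix},\qquad\deg F=2,\qquad F(\zeta_l)\vec d_l=(\tau_l+3\ii)^2\vec d_l .
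\]
By Theorem~\ref{thm:width}, $p_n\le2$, with equality for large $n$. In the regular case, Proposition~\ref{prop:banded} gives a five-diagonal pencil. Its second subdiagonal has the ratios $(\tau_l+\ii)^2$, and its second superdiagonal has the ratios $(\tau_l-3\ii)^2$ from the third row on.

The lightning direction $\vec e_1$ is never an eigenvector of $F$. Provided that the data remain admissible, replacing $m$ of the directions by $\vec e_1$ changes the eventual width to exactly $2+m$. Replacing all of them makes it unbounded, by Corollary~\ref{cor:lightning}.
\end{example}

\section{Conclusion and future work}\label{sec:conclusion}
For admissible data with distinct nodes and distinct finite poles, short recurrences exist exactly when the reduced weights and directions are, with finitely many exceptions, left and right eigenvectors of one rational matrix function, with eigenvalue $\bar z_i$ at the node $z_i$. With $k$ components, lines and circles are replaced by curves of bidegree at most $k$. On the new curves, the choice of directions makes the difference between a banded pencil and one of nearly maximal width.

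Several questions remain. We have not treated repeated nodes, repeated poles or poles at infinity. We do not claim that the number of exceptional nodes in Theorem~\ref{thm:nodes} is optimal, and a version of Theorem~\ref{thm:main} for a single size $n$ is still missing. The behavior of the Lanczos-type algorithm in finite precision has not been studied. It would also be useful to know whether directions close to eigenvectors give pencils that are close to banded ones.

\end{document}
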